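# Controllability versus Ensemble Controllability of Bilinear Schrödinger Equations with Bounded Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether approximate controllability of one bilinear Schrödinger equation, in the unitary group of an infinite dimensional Hilbert space, passes to the ensemble obtained by multiplying the coupling by an unknown positive factor. For a bounded coupling the answer is yes whenever the drift has a basis of eigenvectors, with no condition on gaps or multiplicities. In general the answer is no. For every drift with absolutely continuous spectrum of infinite multiplicity on an interval, such as the Laplacian of $\mathbf R^2$, we construct an abstract bounded coupling with two properties. Every finite subfamily is controllable with arbitrarily small controls. No subfamily of positive measure is controllable, even in the mean and with unbounded controls. An example shows that the positive result fails for unbounded couplings.

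## I. INTRODUCTION

### A. Control of one quantum system

A particle in a potential $V$, driven through a potential $W$ by a field of intensity $u(t)$, obeys
$$i\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi .$$
For many such equations, the propagators approximate every unitary operator in the strong topology. This is known under non-resonance conditions [1], Lie algebraic conditions [2], and cyclicity conditions for couplings of rank one [3]. In all three cases the drift has a basis of eigenvectors.

### B. Ensembles

The molecules of a sample feel the field with different strengths $\alpha u(t)$, and one control has to serve them all. In finite dimension, this problem was studied by Rabitz and Turinici [4] and, for a continuum of spins, by Li and Khaneja [5]. See [6] for dispersion in the drift, [7], [8] for ensembles on Lie groups, and [9], [10] for adiabatic methods.

The closest work to ours is that of Chambrion [11]. He considers $\alpha\in[0,1]$ in infinite dimension, and allows continuous spectrum when the coupling is bounded. Given one non-degenerate transition between two coupled eigenvectors, he approximately prescribes the moduli of the corresponding $2\times2$ block of the propagator as functions of $\alpha$.

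This setting raises a basic question. *If one member of the ensemble is controllable, is the ensemble controllable? If not, is it enough that every finite subfamily be controllable?* The second question bears on the practice of testing robustness on finite samples of parameters, as in [12].

### C. Framework and notations

Let $H$ be a separable, infinite dimensional, complex Hilbert space, with product linear in the second variable. We write $\mathbf U(H)$ for its unitary group with the strong topology, and $\mathfrak u(H)$ for the bounded skew-adjoint operators. We study
$$\frac{d\psi}{dt}=(A+u(t)\alpha B)\psi,\qquad \alpha\in[0,1], \tag{1}$$
where $A$ is skew-adjoint and, except in Section IV-B, $B\in\mathfrak u(H)$. For $u\in L^1([0,T],\mathbf R)$, the propagator from time $0$ to time $T$ is $\Upsilon^{u,\alpha}_T$.

For a compact set $X\subset[0,1]$, the continuous maps $g:X\to\mathbf U(H)$ form a topological group $C(X,\mathbf U(H))$. In it, $g^n\to g$ means that $\sup_\alpha\|(g^n_\alpha-g_\alpha)\psi\|\to0$ for every $\psi$.

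For $\delta\in(0,\infty]$, let $\mathcal R_X^\delta$ be the closure of the set of maps $\alpha\mapsto\Upsilon_T^{u,\alpha}$, where $T\ge0$ and $u$ is piecewise constant with $|u|\le\delta$. It is a closed semigroup. We call (1) *$\delta$-controllable on $X$* if $\mathcal R^\delta_X=C(X,\mathbf U(H))$. When $X$ is one point, this is the approximate simultaneous controllability of [1].

We consider two kinds of drift.

**Assumption 1 (recurrence).** There are times $t_n\to+\infty$ such that $e^{t_nA}\to I$ strongly.

**Assumption 2 (scattering).** On some reducing subspace, $iA$ is unitarily equivalent to multiplication by the variable $E$ in $L^2(J,\ell^2)$, where $J$ is a compact interval of positive length.

Assumption 1 holds whenever $A$ has a Hilbert basis of eigenvectors [3, Lemma 1]. Assumption 2 holds for $iA=-\Delta+V$ on $\mathbf R^d$, $d\ge2$, if $|V(x)|\le c(1+|x|)^{-1-\eta}$ with $\eta>0$, because the wave operators exist [13].

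### D. Main results

**Theorem 1.** *Let $A$ be skew-adjoint and $B\in\mathfrak u(H)$. Assume that (1) is $\infty$-controllable on $\{1\}$, and let $\delta>0$.*

1. *For a compact interval $X\subset(0,1]$, system (1) is $\delta$-controllable on $X$ if and only if the constant map $e^{-A}$ belongs to $\mathcal R_X^\delta$.*
2. *Under Assumption 1, system (1) is $\delta$-controllable on every such interval, and*
$$\mathcal R^\delta_{[0,1]}=\Big\{g\in C([0,1],\mathbf U(H)):\ g_0\in\overline{\{e^{tA}:t\in\mathbf R\}}\Big\}.$$

Thus the only possible obstacle is an inability to undo the free evolution uniformly in $\alpha$. The second theorem shows that this obstacle occurs, and that finite subfamilies need not detect it.

**Theorem 2.** *Let $A$ satisfy Assumption 2. There exist $B\in\mathfrak u(H)$ and an orthogonal projection $P$ of infinite rank, whose range contains every eigenvector of $A$, with the following properties.*

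1. *System (1) is $\delta$-controllable on $X$ for every finite $X\subset(0,1]$ and every $\delta>0$.*
2. *For every $\varepsilon>0$ there are unit vectors $\psi^+,\psi^-$ such that, for all $T\geq 0$ and all $u\in L^1([0,T],\mathbf R)$,*
$$\int_0^1\|P\,\Upsilon_T^{u,\alpha}\psi^+\|\,d\alpha<\varepsilon,\qquad \int_0^1\|P\,(\Upsilon_T^{u,\alpha})^*\psi^-\|\,d\alpha<\varepsilon .$$

*In particular, (1) is not $\infty$-controllable on any compact set of positive Lebesgue measure.*

For instance, suppose that $A$ has an eigenvector $\phi$. Any finite sample of systems with $\alpha>0$ can be steered from $\phi$ arbitrarily close to $\psi^-$ by one weak field. Yet no field, however strong or long, gives a mean overlap $\varepsilon$ with $\psi^-$.

To our knowledge, the following points are new:

- in infinite dimension, controllability of one system yields control of the whole propagator of the ensemble, phases included;
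- this needs no hypothesis on the gaps, the multiplicities or the isolation of the eigenvalues;
- continuous spectrum can prevent ensemble control while every finite subfamily remains controllable.

### E. Content of the paper

Section II determines what the ensemble could do if time were reversible, and deduces Theorem 1. Section III constructs the coupling of Theorem 2. Section IV treats the planar molecule and gives a counterexample with unbounded coupling.

## II. THE GROUP GENERATED BY THE ENSEMBLE

### A. Notations and result

Let $\Gamma$ be the subgroup of $C([0,1],\mathbf U(H))$ generated by the maps $\alpha\mapsto e^{tA}$ and $\alpha\mapsto e^{t\alpha B}$, $t\in\mathbf R$.

**Proposition 3.** *Let $A$ be skew-adjoint and $B\in\mathfrak u(H)$. Assume that the operators $e^{tA}$ and $e^{tB}$, $t\in\mathbf R$, generate a dense subgroup of $\mathbf U(H)$. Then $\overline\Gamma$ contains every $g$ with $g_0=I$.*

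We keep this hypothesis until the end of Section II-D.

For $K\subset H$ compact, put $\|Z\|_K=\sup_{\psi\in K}\|Z\psi\|$. We give $\mathfrak u(H)$ the topology of these seminorms, which agrees with the strong topology on norm bounded sets. Let $\mathfrak L$ be the space of strongly continuous maps $Z:[0,1]\to\mathfrak u(H)$, with the seminorms $\sup_\alpha\|Z_\alpha\|_K$. Each such map is bounded in norm, by the uniform boundedness principle. For $\mathfrak s\subset\mathfrak L$, write $\mathfrak s(\alpha)=\{Z_\alpha:Z\in\mathfrak s\}$.

Let $\mathfrak v$ be the real span of the maps $\alpha\mapsto g_\alpha(\alpha B)g_\alpha^{-1}$, $g\in\Gamma$, and let $\mathfrak g$ be its closure in $\mathfrak L$. Both are invariant under conjugation by $\Gamma$.

Differentiating $e^{s\alpha B}Ze^{-s\alpha B}$ gives $[\alpha B,\mathfrak g]\subset\mathfrak g$, hence $[\mathfrak v,\mathfrak g]\subset\mathfrak g$. The bracket is separately continuous, so $\mathfrak g$ is a Lie algebra. The Lie algebra $\mathfrak g_{\mathbf C}=\mathfrak g+i\mathfrak g$ is stable under adjoints and under uniform limits in operator norm.

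The next lemma is a form of the classical topological simplicity of the projective unitary group [14].

**Lemma 4.** *Let $\mathfrak s\subset\mathfrak L$ be a $\Gamma$-invariant real subspace and let $\alpha>0$. If $\mathfrak s(\alpha)$ contains a non-scalar operator, then it is dense in $\mathfrak u(H)$.*

*Proof.* The closure $\mathfrak t$ of $\mathfrak s(\alpha)$ is invariant under a dense subgroup of $\mathbf U(H)$, hence under $\mathbf U(H)$. Take $Z\in\mathfrak t$ and a unit vector $\phi$ that is not an eigenvector of $Z$. With $R=I-2|\phi\rangle\langle\phi|$, the operator $Z-RZR\in\mathfrak t$ has rank two and trace zero.

Therefore $\mathfrak t$ contains $i|\xi\rangle\langle\xi|-i|\zeta\rangle\langle\zeta|$ for every orthonormal pair $\xi,\zeta$. Letting $\zeta$ tend weakly to zero gives $i|\xi\rangle\langle\xi|\in\mathfrak t$. These operators span a dense subspace. ∎

### B. Spectral filters

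Let $m_-$ and $m_+$ be the extreme points of the spectrum of $b=-iB$, and let $w=m_+-m_-$. We have $w>0$, since otherwise the group in Proposition 3 would be abelian.

For $h\in C_c^\infty(\mathbf R)$, write $h(y)=\int k(s)e^{isy}ds$ and define, as in the theory of spectral subspaces [15],
$$\Phi^h_\alpha(Z)=\int k(s)\,e^{s\alpha B}Ze^{-s\alpha B}\,ds .$$
Acting pointwise in $\alpha$, $\Phi^h$ maps $\mathfrak g$ into $\mathfrak g_{\mathbf C}$.

For fixed $\alpha$ and $\psi$, the map $Z\mapsto\Phi^h_\alpha(Z)\psi$ is continuous on $\mathfrak u(H)$. Indeed, $\|\Phi^h_\alpha(Z)\psi\|\le\pi\|Z\|_K$, where $K$ is the compact closure of $\{(1+s^2)k(s)e^{-s\alpha B}\psi:s\in\mathbf R\}$.

If $Q,Q'$ are the spectral projections of $b$ for intervals $\Delta,\Delta'\subset[m_-,m_+]$, and $c$ is a constant, then
$$h=c\ \text{ on }\ \alpha(\Delta-\Delta')\quad\Longrightarrow\quad Q\,\Phi^h_\alpha(Z)\,Q'=c\,QZQ'. \tag{2}$$
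This is immediate when $b$ has finite spectrum. The general case follows by approximating $b$ in norm on the ranges of $Q$ and $Q'$.

Let $\mathfrak g^\beta$ be the $\Gamma$-invariant space of elements of $\mathfrak g$ that vanish on $[0,\beta]$.

**Lemma 5.** *If $0\le\beta<\alpha\le1$, then $\mathfrak g^\beta(\alpha)$ is dense in $\mathfrak u(H)$.*

*Proof.* Choose $h$ equal to $0$ on $(-\infty,\beta w]$ and to $1$ near $\alpha w$. Let $Q,Q'$ correspond to small disjoint neighbourhoods of $m_+,m_-$. Since $\alpha B\in\mathfrak g(\alpha)$, Lemma 4 provides $Z\in\mathfrak g$ with $QZ_\alpha Q'\ne0$.

By (2), $Y=\Phi^h(Z)$ vanishes on $[0,\beta]$, so $Y\in\mathfrak g^\beta+i\mathfrak g^\beta$. Also $QY_\alpha Q'=QZ_\alpha Q'\neq0$, so $Y_\alpha$ is not scalar. Apply Lemma 4 again. ∎

### C. Localization in the parameter

The main step passes from density at each $\alpha$ to uniform approximation.

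**Lemma 6.** *Let $\gamma\in(0,1]$, let $K\subset H$ be compact, and let $Z\in\mathfrak L$ satisfy $\|Z_\alpha\|_K<\varepsilon$ for $\alpha\le3\gamma/4$. There is $V\in\mathfrak v$ with $\|Z_\alpha-V_\alpha\|_K<\varepsilon$ for all $\alpha\le\gamma$.*

*Proof.* Replacing $B$ by $\gamma B$ and $Z_\alpha$ by $Z_{\gamma\alpha}$, we assume $\gamma=1$.

Fix $h$ equal to $0$ on $(-\infty,w/2]$ and to $1$ on $[2w/3,w]$, and write $\Phi=\Phi^h$. Let $Q_+$ be the spectral projection of $b$ for the upper half of $[m_-,m_+]$, and let $Q_-=I-Q_+$. By (2),
$$\Phi_\alpha(\cdot)=Q_+\Phi_\alpha(\cdot)Q_-\qquad(0\le\alpha\le1). \tag{3}$$
We show that every $Y\in\Phi(\mathfrak g)$ satisfies
$$f\,(Y-Y^*)\in\mathfrak g\quad\text{for all } f\in C([0,1],\mathbf R). \tag{4}$$

*Step 1: a sharp cut-off.* Fix $\beta\in[0,1)$. The functions $\alpha\mapsto F_\alpha^*\xi$, with $F\in\Phi(\mathfrak g^\beta)$ and $\xi\in H$, form a subset of the separable space $C([0,1],H)$. Choose a dense sequence $(F^n)^*\xi_n$ in this subset.

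Suppose that $\alpha>\beta$ and that $F^n_\alpha\psi=0$ for all $n$. Then $F_\alpha\psi=0$ for all $F\in\Phi(\mathfrak g^\beta)$. By Lemma 5 and continuity, $\Phi_\alpha(Z')\psi=0$ for all $Z'\in\mathfrak u(H)$. Hence
$$\bigcap_n\ker F^n_\alpha\subset\ker Y_\alpha\qquad(\alpha>\beta). \tag{5}$$

Choose $c_n>0$ with $\sum c_n\sup_\alpha\|F_\alpha^n\|^2<\infty$, and set
$$S^+=\sum c_nF^n(F^n)^*,\qquad S^-=\sum c_n(F^n)^*F^n .$$
Then $D=S^+-S^-=\sum c_n[F^n,(F^n)^*]$ belongs to $\mathfrak g_{\mathbf C}$. So does $Y^t=e^{-tD}Ye^{tD}$, by the exponential series of $\operatorname{ad}D$. By (3), $S^\pm=Q_\pm S^\pm Q_\pm$, and therefore
$$Y^t=e^{-tS^+}\,Y\,e^{-tS^-}.$$
For $t\ge0$ this gives $\|Y^t_\alpha\|\le\|Y_\alpha\|$. Moreover $Y^t_\alpha=Y_\alpha$ for $\alpha\le\beta$.

As $t\to\infty$, $e^{-tS^-_\alpha}$ tends strongly to the projection on $\bigcap_n\ker F^n_\alpha$. By (5), $Y^t_\alpha\to0$ strongly for every $\alpha>\beta$.

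*Step 2: proof of (4).* Let $\ell$ be a continuous real functional on $\mathfrak L$ that vanishes on $\mathfrak g$. It is dominated by the seminorm of some compact set $K'$. Let $\mathbb B$ be the unit ball of $H$ with the weak topology. By the Hahn–Banach and Riesz theorems, there is a finite signed measure $m$ on the compact metrizable space $[0,1]\times K'\times\mathbb B$ with
$$\ell(Z')=\int\operatorname{Re}\langle\xi,Z'_\alpha\psi\rangle\,dm(\alpha,\psi,\xi).$$
Since $\ell(Y^t-(Y^t)^*)=0$, dominated convergence gives
$$\int_{\{\alpha\le\beta\}}\operatorname{Re}\langle\xi,(Y_\alpha-Y_\alpha^*)\psi\rangle\,dm=0$$
for every $\beta<1$. This also holds for $\beta=1$, because $Y-Y^*\in\mathfrak g$. A signed measure on $[0,1]$ that vanishes on every $[0,\beta]$ is zero, so $\ell(f(Y-Y^*))=0$. As $\mathfrak g$ is closed, (4) follows.

*Step 3: gluing.* Let $\mathfrak m$ be the space of $M\in\mathfrak L$ such that $fM\in\mathfrak g$ for all real continuous $f$. It is $\Gamma$-invariant.

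Let $\alpha\ge3/4$. As in Lemma 5, (2) gives $Y\in\Phi(\mathfrak g)$ with $Y_\alpha\neq0$. By (3), $Y_\alpha-Y_\alpha^*$ is not scalar. So $\mathfrak m(\alpha)$ is dense, by (4) and Lemma 4.

For each $\alpha\in[0,1]$ there is therefore $M\in\mathfrak m$ with $\|Z_\alpha-M_\alpha\|_K<\varepsilon$; if $\alpha<3/4$, take $M=0$. The inequality persists near $\alpha$. A finite partition of unity gives an element of $\mathfrak g$ satisfying it on all of $[0,1]$. Finally, approximate this element by one of $\mathfrak v$. ∎

### D. Proof of Proposition 3

Let $Z\in\mathfrak L$ with $Z_0=0$, and fix $K$ and $\varepsilon$. For large $n$, we have $\|Z_\alpha\|_K<\varepsilon$ on $[0,(3/4)^n]$. Apply Lemma 6 to the successive remainders, with $\gamma=(3/4)^{n-1},\dots,3/4,1$. This proves that $Z\in\mathfrak g$.

For $V\in\mathfrak v$, the Lie product formula converges in norm, uniformly in $\alpha$, and gives $e^V\in\overline\Gamma$. By Duhamel's formula,
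$$\|(e^{V_\alpha}-e^{Z_\alpha})\psi\|\le\sup_{0\le s\le1}\|(V_\alpha-Z_\alpha)e^{sZ_\alpha}\psi\|.$$
The vectors $e^{sZ_\alpha}\psi$ form a compact set, so $e^Z\in\overline\Gamma$.

A norm continuous $g$ with $g_0=I$ is the ordered product of the maps $\alpha\mapsto g_{j\alpha/n}\,g_{(j-1)\alpha/n}^{-1}$, $j=n,\dots,1$. For large $n$ these are close to $I$ in norm. They then have continuous logarithms vanishing at $0$, so $g\in\overline\Gamma$.

Finally, let $g$ be only strongly continuous, with $g_0=I$, and let $\Pi$ be an orthogonal projection of finite rank. The projections $g_\alpha\Pi g_\alpha^*$ are norm continuous in $\alpha$. Hence they equal $r_\alpha\Pi r_\alpha^*$ for a norm continuous unitary path with $r_0=I$ [16, Ch. I]. The path $g_\alpha\Pi+r_\alpha(I-\Pi)$ is unitary and norm continuous, starts at $I$, and agrees with $g$ on the range of $\Pi$. Letting $\Pi$ increase to $I$ ends the proof. ∎

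### E. Forward times and proof of Theorem 1

We use Trotter's formula [17]. It states that, if $G_1$, $G_2$ and the closure of $G_1+G_2$ generate contraction semigroups on a Banach space, then $(e^{tG_1/n}e^{tG_2/n})^n$ converges strongly to the third semigroup.

**Lemma 7.** *Let $X\subset[0,1]$ be compact, let $|u_0|<\delta$, and put $A'_\alpha=A+\alpha u_0B$. If $e^{-A'}\in\mathcal R_X^\delta$, then $\mathcal R_X^\delta$ contains the restriction to $X$ of every element of $\overline\Gamma$.*

*Proof.* For every real $t$ and large integer $n$, we have $e^{tA'}=(e^{-A'})^ne^{(t+n)A'}\in\mathcal R_X^\delta$. Apply Trotter's formula in $C(X,H)$ to $-A'$ and $A'+c\alpha B$, with $c$ small and of either sign. It gives $e^{t\alpha B}\in\mathcal R_X^\delta$ for all real $t$. Applied to $\pm A'$ and $\mp u_0\alpha B$, it then gives $e^{tA}\in\mathcal R_X^\delta$ for all real $t$. ∎

*Proof of Theorem 1.* By Trotter's formula, the closed group generated by the $e^{tA}$ and $e^{tB}$ contains $\mathcal R^\infty_{\{1\}}=\mathbf U(H)$. So Proposition 3 applies.

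In item 1, necessity is clear. For sufficiency, $\mathbf U(H)$ is path connected, so every element of $C(X,\mathbf U(H))$ extends to a path on $[0,1]$ starting at $I$. Conclude by Lemma 7 with $u_0=0$.

Under Assumption 1, $e^{(t_n-1)A}\to e^{-A}$, so Lemma 7 applies on every $X$. If $g_0$ is in the closure of $\{e^{tA}\}$, then $g=(gg_0^{-1})g_0\in\overline\Gamma\subset\mathcal R^\delta_{[0,1]}$. The reverse inclusion follows from $\Upsilon_T^{u,0}=e^{TA}$. ∎

## III. DRIFTS WITH CONTINUOUS SPECTRUM

### A. Outline of the proof

We split the space into two blocks, which communicate only through one vector of each. On the first block, the drift and the coupling commute and have a joint spectral measure $\nu$. The amplitude of a wave packet at the point of contact is $\hat\nu(t,\alpha\int_0^tu)$.

We choose $\nu$ so that its projections in a dense set of directions have null support. This will give recurrence for every finite family of values of $\alpha$. At the same time, the revivals of $\hat\nu$ will be so remote that, whatever the control, few values of $\alpha$ meet them. The second block is then chosen by a Baire argument.

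### B. An auxiliary measure

Shrinking $J$, we assume that its length is less than $2\pi$. Write $\hat\nu(t,s)=\int e^{-i(tE+sx)}d\nu(E,x)$.

**Lemma 8.** *There is a probability measure $\nu$, with support $\Sigma\subset J\times[0,1]$, such that:*

1. *the function $\omega(t)=\sup_{\theta\in\mathbf R}\int_0^1|\hat\nu(t,\alpha\theta)|\,d\alpha$ is integrable on $\mathbf R$;*
2. *for every rational $q\neq0$, the map $(E,x)\mapsto E+qx$ is injective on $\Sigma$, and its image $\Sigma_q$ has Lebesgue measure zero;*
3. *there are $\theta_n\to\infty$ such that $e^{i\theta_nx}\to1$ uniformly on $\Sigma$.*

*Proof.* We use a variant of the classical Riesz products [18]. For $F$ continuous on $\mathbf R^2$, set
$$\mathcal N(F)=|F(0,0)|+\int_{\mathbf R}\sup_\theta\int_0^1|F(t,\alpha\theta)|\,d\alpha\,dt .$$
This quantity is subadditive. For $\sigma\neq0$ and every $\theta$,
$$\int_0^1\frac{d\alpha}{1+(\alpha\theta-\sigma)^2}\le\frac{2\pi}{|\sigma|}. \tag{6}$$
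Indeed, if $|\theta|\ge|\sigma|/2$, the integral is at most $\pi/|\theta|$. Otherwise the integrand is at most $(1+\sigma^2/4)^{-1}\le1/|\sigma|$.

Let $\rho_0$ be a smooth probability density supported in $J\times[0,1]$. Let $p_n(y)=\sum_jc_{n,j}e^{ijy}$ be smooth, nonnegative and supported in $[-1/n,1/n]+2\pi\mathbf Z$, with $c_{n,0}=1$. Define
$$\rho_n(E,x)=\rho_{n-1}(E,x)\,p_n(a_nE+b_nx),$$
with $a_n,b_n$ to be chosen. Then
$$(\hat\rho_n-\hat\rho_{n-1})(t,s)=\sum_{j\ne0}c_{n,j}\,\hat\rho_{n-1}(t-ja_n,s-jb_n).$$
The function $|\hat\rho_{n-1}|$ is bounded by a multiple of $(1+t^2)^{-1}(1+s^2)^{-1}$, and $\sum_j|c_{n,j}|<\infty$. So (6) gives
$$\mathcal N(\hat\rho_n-\hat\rho_{n-1})\le C_n/|b_n|, \tag{7}$$
where $C_n$ depends on $\rho_{n-1}$ and $p_n$, but not on $a_n$ or $b_n$.

Let $(q_n)$ take each value in $(\mathbf Q\setminus\{0\})\cup\{\infty\}$ infinitely often. Put
$$(a_n,b_n)=(\tau_n-1,\ q_n\tau_n)\ \text{ if } q_n\ne\infty,\qquad (a_n,b_n)=(0,\tau_n)\ \text{ if } q_n=\infty .$$
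Choose $\tau_n\ge n$ inductively, so large that the right side of (7) is at most $2^{-n-1}$.

The masses of the $\rho_n$ lie in $[1/2,3/2]$, so a subsequence converges weakly to a nonzero measure. Let $\nu$ be its normalization. The $\mathcal N(\hat\rho_n)$ are bounded, and Fatou's lemma gives item 1.

The supports of the $\rho_n$ decrease, so $|e^{i(a_nE+b_nx)}-1|\le1/n$ on $\Sigma$. The indices with $q_n=\infty$ give item 3. Along the indices with $q_n=q$,
$$e^{i\tau_n(E+qx)}\to e^{iE}\quad\text{uniformly on }\Sigma .$$
Thus $E+qx$ determines $e^{iE}$, hence $E$, hence $x$. Moreover, $e^{i\tau_ny}$ converges uniformly on $\Sigma_q$ to a function $f$ of modulus one. By the Riemann–Lebesgue lemma,
$$|\Sigma_q|=\lim\int_{\Sigma_q}e^{i\tau_ny}\overline{f(y)}\,dy=0. \qquad ∎$$

### C. A model for the drift

On $H_1=L^2(\nu)$, let $A_1=-iE$ and $B_1=-ix$, and let $v_1$ be the constant function $1$. Then
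$$\langle v_1,e^{tA_1+sB_1}v_1\rangle=\hat\nu(t,s).$$

Let $H_2=H$, and let $H_0\subset H_2$ be the first copy of $L^2(J)$ given by Assumption 2. Take a unit vector $v_2\in H_0$ represented by a smooth function supported in the interior of $J$. On $\tilde H=H_1\oplus H_2$, with projections $P_1,P_2$, define
$$\tilde A=(A_1\oplus A)+R,\qquad R=\kappa\big(|v_2\rangle\langle v_1|-|v_1\rangle\langle v_2|\big).$$

**Lemma 9.** *For small $\kappa>0$, $\tilde A$ is unitarily equivalent to $A$, and all its eigenvectors lie in $H_2$.*

*Proof.* Since $|\hat\nu(t,0)|\le\omega(t)$, the first marginal of $\nu$ is absolutely continuous. So $A_1\oplus A$ is purely absolutely continuous on $H_1\oplus H_0$. This subspace also reduces $\tilde A$.

The function $f(t)=\max_j|\langle v_j,e^{t(A_1\oplus A)}v_j\rangle|$ is integrable. By Duhamel's formula, $\mu(t)=\max_{j,k}|\langle v_j,e^{t\tilde A}v_k\rangle|$ satisfies
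$$\mu(t)\le f(t)+\kappa\int_0^tf(t-s)\mu(s)\,ds\qquad(t\ge0).$$
If $\kappa\|f\|_{L^1}<1$, integration over $[0,T]$ shows that the even function $\mu$ is integrable. Hence $\tilde A$ is absolutely continuous on the reducing subspace generated by $v_1$ and $v_2$. On the orthogonal complement of that subspace, $R$ vanishes. So $\tilde A$ is absolutely continuous on all of $H_1\oplus H_0$, and its eigenvectors lie in $H_2\ominus H_0$.

By Weyl's theorem on the essential spectrum, the spectrum of $i\tilde A$ on $H_1\oplus H_0$ lies in $J$. On $H_2\ominus H_0$ we have $\tilde A=A$, and infinitely many copies of $L^2(J)$ remain. By spectral multiplicity theory, adding to these an absolutely continuous operator with spectrum in $J$ does not change the unitary equivalence class. Thus $\tilde A$ and $A$ are both equivalent to $A|_{H_2\ominus H_0}$. ∎

We fix such a $\kappa$. It suffices to prove Theorem 2 for $\tilde A$. We take
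$$P=P_2,\qquad \tilde B=B_1\oplus(-iC),$$
where $C$ is a bounded self-adjoint operator on $H_2$, chosen in Section III-E.

### D. The ensemble is not controllable

We prove item 2 of Theorem 2, for any $C$, by Cook's method [13]. Given $u$ and real numbers $\tau,\sigma$, put
$$\theta(t)=\sigma+\int_0^tu,\qquad \chi_\alpha(t)=e^{(t+\tau)A_1+\alpha\theta(t)B_1}v_1\in H_1 .$$
Then $\chi_\alpha'=(\tilde A+\alpha u\tilde B)\chi_\alpha-R\chi_\alpha$, and $\|R\chi_\alpha(t)\|=\kappa|\hat\nu(t+\tau,\alpha\theta(t))|$. Duhamel's formula and Fubini's theorem give
$$\int_0^1\|\Upsilon_T^{u,\alpha}\chi_\alpha(0)-\chi_\alpha(T)\|\,d\alpha\le\kappa\int_\tau^{\tau+T}\omega(t)\,dt. \tag{8}$$

Choose $\tau_0$ with $\kappa\int_{|t|\ge\tau_0}\omega<\varepsilon$, and set $\psi^\pm=e^{\pm\tau_0A_1}v_1$.

- For $\tau=\tau_0$ and $\sigma=0$, we have $\chi_\alpha(0)=\psi^+$ and $P\chi_\alpha(T)=0$. Then (8) gives the first inequality.
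- For $\tau=-\tau_0-T$ and $\sigma=-\int_0^Tu$, we have $\chi_\alpha(T)=\psi^-$ and $P\chi_\alpha(0)=0$. Then (8) and unitarity give the second.

If $X$ has measure larger than $\varepsilon$, the first inequality prevents steering $\psi^+$ arbitrarily close to a unit vector of $H_2$, even in the mean over $X$. This proves the last assertion of Theorem 2.

### E. Choice of the coupling

Call a self-adjoint operator $L$ *discretely complete* if its spectral projection on the essential spectrum is zero. Such an operator has a basis of eigenvectors.

Let $P_d(L)$ be the spectral projection on the discrete spectrum. The Riesz projection of finitely many isolated eigenvalues of finite multiplicity varies continuously, with constant rank, under small bounded perturbations [16, Ch. IV]. So $F\mapsto\|P_d(L+F)\psi\|$ is lower semicontinuous on the bounded self-adjoint operators, with the norm topology. Letting $\psi$ run through a Hilbert basis, we obtain that
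$$\{F:\ L+F\text{ is discretely complete}\}\ \text{ is a } G_\delta \text{ set.} \tag{9}$$

We also need a known spectral averaging principle [19], [20], whose short proof we include.

**Lemma 10.** *Let $L$ be self-adjoint, $\Pi$ an orthogonal projection, and $N\subset\mathbf R$ a Borel null set. Then $\mathbf 1_N(L+s\Pi)\,\Pi=0$ for almost every real $s$.*

*Proof.* Let $\psi=\Pi\psi$ be a unit vector and let $\operatorname{Im}z>0$. The function $F(s)=\langle\psi,(L+s\Pi-z)^{-1}\psi\rangle$ is bounded and holomorphic on $\operatorname{Im}s\le0$.

For $\xi=(L-i\Pi-z)^{-1}\psi$, taking imaginary parts gives $\|\Pi\xi\|^2\le|\langle\xi,\psi\rangle|\le\|\Pi\xi\|$. So $|F(-i)|\le1$.

By Poisson's formula, $F(-i)$ is the Borel transform at $z$ of the average, with weight $ds/(\pi(1+s^2))$, of the spectral measures of $\psi$ for $L+s\Pi$. A measure with bounded Borel transform is absolutely continuous, so it vanishes on $N$. Let $\psi$ run through a basis of the range of $\Pi$. ∎

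The Baire argument below is in the spirit of [21].

**Lemma 11.** *There is a self-adjoint $C$ on $H_2$, with spectrum in $[2,6]$, such that:*

- *(a) $v_2$ is cyclic for $C$;*
- *(b) a subsequence of $e^{-i\theta_nC}$ converges in norm to $e^{iQ}$, where $Q$ is an orthogonal projection of rank one;*
- *(c) $i(\tilde A+q\tilde B)$ is discretely complete for every rational $q\ne0$.*

*Proof.* Let $\mathcal O$ be the open ball of radius $1/2$ around $3I+2|v_2\rangle\langle v_2|$ in the bounded self-adjoint operators on $H_2$. For $C\in\mathcal O$, the projection $Q_C=\mathbf 1_{[4,\infty)}(C)$ has rank one and is norm continuous in $C$. By Baire's theorem, it suffices to show that (a), (b) with $Q=Q_C$, and (c) for one $q$ each hold on a dense $G_\delta$ subset of $\mathcal O$.

(a) For each vector $\xi$ of a basis and each $k$, it is an open condition that $\|p(C)v_2-\xi\|<1/k$ for some polynomial $p$. So (a) defines a $G_\delta$ set.

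For density, approximate $C$ by a diagonalizable operator with simple eigenvalues. Then conjugate it by a unitary close to $I$, so that all coordinates of $v_2$ in the eigenbasis are nonzero.

(b) For each $k$, the condition that $\|e^{-i\theta_nC}-e^{iQ_C}\|<1/k$ for some $n\ge k$ is open. To see that it is dense, take $n$ large and a Borel function $\varphi$ with
$$|\varphi(y)-y|\le2\pi/\theta_n,\qquad e^{-i\theta_n\varphi(y)}=\begin{cases}1,&y<4,\\ e^{i},&y\ge4.\end{cases}$$
Then $\varphi(C)$ is close to $C$ and satisfies the condition.

(c) By (9), only density has to be shown. We have
$$L:=i(\tilde A+q\tilde B)=(L_1\oplus L_2)+iR,\qquad L_1=E+qx,\quad L_2=iA+qC .$$
By Lemma 8, the spectrum $\Sigma_q$ of $L_1$ is null. By injectivity and the Stone–Weierstrass theorem, $v_1$ is cyclic for $L_1$.

Since $q\neq0$, any small bounded self-adjoint change of $L_2$ comes from a small change of $C$. We make three such changes.

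*First,* round $L_2$ by functional calculus, so that its spectrum lies in $\eta\mathbf Z$ for a small $\eta>0$.

*Second,* replace $L$ by $L^s=L+sP_2$, and note that $L^s-s=L-sP_1$. By Lemma 10, we can choose $s$ arbitrarily small so that
$$\mathcal E_1:=\operatorname{ran}\mathbf 1_{\Sigma_q}(L^s)\subset H_1,\qquad \mathcal E_2:=\operatorname{ran}\mathbf 1_{s+\eta\mathbf Z}(L^s)\subset H_2 .$$
For $\xi\in\mathcal E_1$, the vector $L^s\xi=L_1\xi+i\kappa\langle v_1,\xi\rangle v_2$ lies in $\mathcal E_1\subset H_1$. So $\mathcal E_1$ is orthogonal to $v_1$ and invariant under $L_1$. Cyclicity gives $\mathcal E_1=\{0\}$.

Since $R$ has finite rank, the essential spectrum of $L^s$ lies in the null set $N=\Sigma_q\cup(s+\eta\mathbf Z)$.

*Third,* take an orthonormal basis $(f_k)$ of $\mathcal E_2$ made of eigenvectors of $L^s$. Add to $L^s$ the compact operator $\sum_k\epsilon_k|f_k\rangle\langle f_k|$, which acts on $H_2$ only. Choose the $\epsilon_k$ small, tending to zero, and such that each of these eigenvalues moves out of $N$.

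The essential spectrum is unchanged, and the spectral projection on $N$ is now zero. The resulting operator is discretely complete. ∎

### F. Finite subfamilies are controllable

The following lemma is close to the arguments for rank one controls in [3].

**Lemma 12.** *Let $G\subset\mathbf U(H)$ be the closed group generated by a family of strongly continuous one-parameter groups. Assume that $G$ is irreducible and contains $e^{isQ}$ for all real $s$, where $Q=|\phi\rangle\langle\phi|$ and $\|\phi\|=1$. Then $G=\mathbf U(H)$.*

*Proof.* By the product and commutator formulas, $\mathfrak h=\{Z\in\mathfrak u(H):e^{tZ}\in G\text{ for all }t\}$ is a norm closed Lie algebra. It is invariant under conjugation by $G$.

For $\zeta\perp\phi$, put $Z_\zeta=|\zeta\rangle\langle\phi|-|\phi\rangle\langle\zeta|$. Since $[Z_\zeta,iQ]=Z_{i\zeta}$, the set $\mathcal V=\{\zeta\perp\phi:Z_\zeta\in\mathfrak h\}$ is a closed complex subspace. Let $H'=\mathbf C\phi\oplus\mathcal V$.

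Every unit vector $\xi\in H'$ equals, up to a phase, $e^{Z_\zeta}\phi$ with $\zeta\in\mathcal V$. Hence $i|\xi\rangle\langle\xi|\in\mathfrak h$. Conversely, if $i|\xi\rangle\langle\xi|\in\mathfrak h$ and $\langle\xi,\phi\rangle\ne0$, then $\xi\in H'$, because
$$\big[iQ,\,i|\xi\rangle\langle\xi|\big]=Z_\zeta\quad\text{with }\ \zeta=\langle\xi,\phi\rangle(I-Q)\xi .$$

Let $g\in G$ satisfy $\langle g\phi,\phi\rangle\neq0$. The vectors $\xi\in H'$ with $\langle g\xi,\phi\rangle\ne0$ are dense in $H'$, and each has $g\xi\in H'$. So $gH'\subset H'$. This applies to the generating groups at small times of either sign, so $H'$ is $G$-invariant and equals $H$.

Thus $\mathfrak h$ contains all skew-adjoint operators of finite rank. Their exponentials are dense in $\mathbf U(H)$. ∎

*Proof of item 1 of Theorem 2.* Take $C$ from Lemma 11, and let $G$ be the closed group generated by the $e^{t\tilde A}$ and $e^{t\tilde B}$.

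By item 3 of Lemma 8 and by (b), $G$ contains $I\oplus e^{iQ}$. Taking powers and limits, it contains $I\oplus e^{isQ}$ for all real $s$.

Let $\Pi$ be an orthogonal projection commuting with $G$. It commutes with $P_1$, which is the spectral projection of $i\tilde B$ for $[0,1]$. So it commutes with the blocks $A_1$, $B_1$ and $C$, and with $P_2\tilde AP_1=\kappa|v_2\rangle\langle v_1|$. The last relation gives $\Pi v_1=cv_1$ and $\Pi v_2=cv_2$ for one scalar $c$. Since $v_1$ is cyclic for the pair $(A_1,B_1)$ and $v_2$ is cyclic for $C$, we get $\Pi=cI$.

By Lemma 12, $G=\mathbf U(\tilde H)$. Hence Proposition 3 applies to $(\tilde A,\tilde B)$.

By (9) and (c), the set
$$\mathcal D=\{u\in\mathbf R:\ i(\tilde A+u\tilde B)\text{ is discretely complete}\}$$
is a dense $G_\delta$. Let $X\subset(0,1]$ be finite. By Baire's theorem, there is $u_0\in(-\delta,\delta)$ with $\alpha u_0\in\mathcal D$ for all $\alpha\in X$.

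The operator $\bigoplus_{\alpha\in X}(\tilde A+\alpha u_0\tilde B)$ has a basis of eigenvectors, so it is recurrent. The hypothesis of Lemma 7 therefore holds. Every map $X\to\mathbf U(\tilde H)$ extends to a continuous path on $[0,1]$ starting at $I$. By Proposition 3 and Lemma 7, it belongs to $\mathcal R_X^\delta$. ∎

## IV. EXAMPLES

### A. Rotation of a molecule

The example of [11] is the planar rotor, with $A=i\partial_\vartheta^2$ and $B=-i\cos\vartheta$. Parity is conserved, so we take for $H$ the even functions in $L^2(\mathbf R/2\pi\mathbf Z)$.

The eigenvectors $\cos k\vartheta$, $k\geq0$, have energies $k^2$. The operator $B$ couples exactly the consecutive levels, and their gaps $2k+1$ are distinct. By [1, Theorem 2.11], one system is controllable if its levels are connected by coupled transitions whose gaps differ from those of all other coupled pairs. This is the case here, so Theorem 1 applies.

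Since $e^{tA}$ is periodic, a continuous family $(g_\alpha)_{\alpha\in[0,1]}$ of unitary operators is approximately reachable if and only if $g_0=e^{tA}$ for some $t$. This holds with arbitrarily small controls, and it covers all even levels together with their phases.

### B. An unbounded coupling

On $\ell^2(\mathbf Z)$, let $Ne_n=ne_n$ and $Se_n=e_{n+1}$. For a transcendental number $r>1$, which may be arbitrarily close to $1$, put
$$A=-i(N+S+S^*),\qquad B=-i\,r^N .$$
This is a tight-binding particle in a uniform field, controlled by an exponential potential. Each $A+uB$ is essentially skew-adjoint on the finitely supported sequences, being diagonal up to a bounded term. So piecewise constant controls define propagators.

Since $iA=e^{S^*-S}Ne^{S-S^*}$, the drift has simple discrete spectrum and $e^{tA}$ is periodic. Its eigenvectors are $\phi_n=e^{S^*-S}e_n=S^n\phi_0$.

**Proposition 13.** *This system is $\delta$-controllable on $\{\alpha\}$ for all $\alpha\in(0,1]$ and $\delta>0$. It is not $\infty$-controllable on any pair $\{\alpha,r\alpha\}\subset(0,1]$.*

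*Proof.* By periodicity and Trotter's formula, $\mathcal R^\delta_{\{\alpha\}}$ contains the closed group generated by the $e^{tA}$ and $e^{tB}$. The numbers $r^n$ are rationally independent, so by Kronecker's theorem this group contains all diagonal unitaries. A projection commuting with the group is therefore diagonal. It also commutes with $A$, so it is $0$ or $I$. Lemma 12 gives the first claim.

Next, $S^*AS=A-iI$ and $S^*BS=rB$. Hence $S^*\Upsilon_T^{u,\alpha}S=e^{-iT}\Upsilon_T^{u,r\alpha}$ for every control. By Bessel's inequality,
$$|\langle\phi_1,\Upsilon_T^{u,\alpha}\phi_0\rangle|^2+|\langle\phi_0,\Upsilon_T^{u,r\alpha}\phi_0\rangle|^2=\sum_{j=0,1}|\langle\phi_1,\Upsilon_T^{u,\alpha}\phi_j\rangle|^2\le1 .$$
So one cannot transfer system $\alpha$ from $\phi_0$ to $\phi_1$ while returning system $r\alpha$ to $\phi_0$. ∎

## V. CONCLUSIONS

### A. Comments on the results

Neither boundedness of the coupling nor recurrence of the drift can be dropped from item 2 of Theorem 1. Boundedness distinguishes the members of the ensemble by the width of the spectrum of $\alpha B$. Recurrence provides a reversal of time common to all of them.

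Theorem 1 gives no estimate of the control time. It assumes full controllability of one system, so it complements the two-level result of [11] and does not contain it. Theorem 2 is consistent with [11], because $\psi^\pm$ are scattering states. Its drift can be a physical Hamiltonian, but its coupling is an abstract operator and not a potential.

### B. Perspectives

We do not know whether Theorem 2 extends to absolutely continuous spectrum of finite multiplicity, as in one space dimension, or to singular drifts that are not recurrent. It also remains open whether the same phenomenon occurs with a drift $-\Delta+V$ and a bounded potential $W$ as coupling.
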